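# The Worst-Case Integrality Gap of the Traveling Salesman Problem is at Least 5/4 over LP Solutions with 2n − 3 Non-Zero Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Villa, Vercesi, Barta and Mastrolilli proved the 4/3-conjecture for the Subtour Elimination Problem (SEP) of the symmetric metric Traveling Salesman Problem when the LP solution has few non-zero components. They also observed, on small instances, that the integrality gap falls as this number grows. We prove lower bounds that limit this decrease. For every number of non-zero components from $n+3$ up to the maximum $2n-3$, some vertex of the SEP polytope on $n$ nodes has gap at least $5/4-o(1)$. In contrast, every fractional half-integer vertex with $2n-3$ non-zero components has gap exactly $10/9$. For the relaxed gap on which the method of Villa et al. rests, the lower bound rises to $4/3-(2+o(1))/n$.

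## 1 Introduction

An instance of the symmetric metric *Traveling Salesman Problem* (TSP) consists of the complete graph $K_n=(V_n,E_n)$ and costs $c\ge 0$ that satisfy the triangle inequalities. We write $\mathrm{TSP}(c)$ for the least cost of a Hamiltonian tour, and $\mathrm{SEP}(c)$ for the minimum of $cx$ over the *subtour elimination polytope*

$$P^n_{\rm SEP}:=\{x\in\mathbb R^{E_n}_{\ge0}\mid x(\delta(v))=2\ \ \forall v\in V_n,\quad x(\delta(S))\ge2\ \ \forall\,\emptyset\ne S\subsetneq V_n\}.$$

Here $\delta(S)$ is the set of edges leaving $S$, and $x(F):=\sum_{e\in F}x_e$. Let $\alpha_n$ be the supremum of $\mathrm{TSP}(c)/\mathrm{SEP}(c)$ over non-zero metrics on $n$ nodes. The *integrality gap* is $\alpha:=\sup_n\alpha_n$. Following [16], we attach two ratios to a point $x\in P^n_{\rm SEP}$:

$$\mathrm{Gap}(x):=\sup\Big\{\frac{\mathrm{TSP}(c)}{cx}\ \Big|\ c\ne0\text{ metric},\ cx=\mathrm{SEP}(c)\Big\},\qquad \mathrm{Gap}^+(x):=\sup\Big\{\frac{\mathrm{TSP}(c)}{cx}\ \Big|\ c\ne0\text{ metric}\Big\}.$$

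Thus $\mathrm{Gap}(x)\le\mathrm{Gap}^+(x)\le\alpha_n$. The *support graph* $G_x=(V_n,E_x)$ consists of the edges with $x_e>0$, which we call the edges of $x$.

It is conjectured that $\alpha=4/3$ (see Goemans [10]). Wolsey [18] proved $\alpha\le3/2$, and Karlin, Klein and Oveis Gharan [14] lowered this bound by a small constant. Exact values of $\alpha_n$ are known for small $n$ [1,4,8]. They are attained by *half-integer* vertices, whose entries lie in $\{0,1/2,1\}$, and such vertices are conjectured to determine $\alpha$ (see [6]). The bound $4/3$ is known for several half-integer classes: triangle points [3], cycle cut points [13] and square points [2].

Villa, Vercesi, Barta and Mastrolilli [16] classified vertices by their number of edges. A fractional vertex has $n+k$ edges with $3\le k\le n-3$. They proved $\mathrm{Gap}(x)\le4/3$ for $k\le6$, and later for $k\le8$ [17], by computing upper bounds on $\mathrm{Gap}^+$. They also noticed that, for $n\le12$, the gap appears to decrease with $k$, and proposed this correlation as a subject of study. Their *Few Edges Hypothesis* states that $\alpha_n$ is always attained at $k=3$.

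Little is known at the other end of the range. We call a fractional vertex *dense* if it has $2n-3$ edges. Pritchard [15] built an infinite family of dense vertices. For its members on 6 to 12 nodes he computed a closely related ratio and found values of at most $9/8$. The usual source of large gaps, long paths of edges of value 1, is not available here, since a dense vertex has no two adjacent edges of value 1.

**Contribution and outlook.** Let $g(n,k)$ and $g^+(n,k)$ be the largest values of $\mathrm{Gap}$ and $\mathrm{Gap}^+$ over the vertices of $P^n_{\rm SEP}$ with $n+k$ edges. Our main result is that

$$g(n,k)\ \ge\ \frac54-O\Big(\sqrt{\tfrac{\log n}{n}}\Big)\qquad\text{for all }3\le k\le n-3 .$$

For large $n$, the worst dense vertex is therefore worse than every instance on at most 12 nodes, where the gap is at most $6/5$.

The construction has two ingredients. The first is a pair of distant nodes joined to most other nodes by edges of tiny value. These edges raise the rank of the tight constraints to its maximum, but a tour cannot afford to use many of them. The second is a general procedure that turns the resulting point into a vertex without lowering its gap.

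Three further results complete the picture.

1. The observed decrease cannot persist outside the two ends of the range. We have $g(n,k)\ge4/3-2/(n-k+4)$, and $g(n,k)\to\alpha$ whenever both $k$ and $n-k$ tend to infinity. In particular, the constant $4/3$ of [16,17] cannot be lowered for any fixed $k$.
2. Every half-integer dense vertex has gap exactly $10/9$. So half-integer vertices need not be the worst ones once the number of edges is prescribed.
3. For every $k$, we have $g^+(n,k)\ge4/3-2/n-O(n^{-2}\log n)$. Since the Few Edges Hypothesis predicts $\alpha_n=4/3-2/n+O(n^{-2})$, bounds on $\mathrm{Gap}^+$ cannot separate any $k$ from $k=3$ at order $1/n$.

We neither prove nor refute the Few Edges Hypothesis, and we do not show that $5/4$ is optimal.

**Outline.** Section 2 collects the background. Section 3 introduces two moves and proves item 1. Section 4 turns points into vertices, and Section 5 proves the main result. Sections 6 and 7 treat items 2 and 3, and Section 8 concludes. The remaining proofs are in the appendix.

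## 2 Background material

### 2.1 Preliminaries from graph theory

As in [16], graphs have *nodes* and polytopes have *vertices*. A *walk* on a graph is a connected spanning multigraph on its edges in which all degrees are even. Under metric costs, a walk can be shortcut to a tour that costs no more. A family of sets is *laminar* if any two members are disjoint or nested.

**Definition 1 (Shrinking).** Let $\pi$ map a node set $\tilde V$ onto $V$. A vector $\tilde x$ on the edges of $\tilde V$ *shrinks* to the vector $x$ in which $x_{pq}$ is the total value of $\tilde x$ between $\pi^{-1}(p)$ and $\pi^{-1}(q)$.

### 2.2 Preliminaries from the literature on the integrality gap

A set $S$ is *tight* if $x(\delta(S))=2$. A *1-edge* is an edge of value 1, and a *1-path* is a maximal path of 1-edges.

**Theorem 1 ([5,9]; see also [12]).** *Let $x$ be a vertex, $r$ a node, and $\mathcal L$ a maximal laminar family of tight subsets of $V_n\setminus\{r\}$. Then $x$ is the only $z\in\mathbb R^{E_x}$ with $z(\delta(S))=2$ for all $S\in\mathcal L$. Hence $|E_x|\le|\mathcal L|\le2n-3$.*

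**Theorem 2 ([11]).** *For metric $c$, the value $\mathrm{SEP}(c)$ does not change when the degree equations are relaxed to $x(\delta(v))\ge2$.*

By standard uncrossing, the dual of this relaxed program has an optimal solution supported on a laminar family of subsets of $V_n\setminus\{r\}$.

Let $\theta_\ell$ be the vertex formed by two triangles of value $1/2$ joined by three 1-paths of $\ell$ edges each. It has $n=3\ell+3$ nodes and $n+3$ edges.

**Theorem 3 ([1]; see also [16,19]).** *Every fractional vertex has at least three 1-paths and at least $n+3$ edges. Moreover, $\mathrm{Gap}(\theta_\ell)\ge\frac43-\frac{2}{3\ell+6}$ for all $\ell\ge1$.*

The next lemma uses the familiar device of placing nodes at distance zero, as in [16].

**Lemma 1.** *Let $\tilde x$ and $x$ lie in their subtour elimination polytopes. If $\tilde x$ shrinks to $x$, then $\mathrm{Gap}(\tilde x)\ge\mathrm{Gap}(x)$ and $\mathrm{Gap}^+(\tilde x)\ge\mathrm{Gap}^+(x)$.*

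**Remark 1.** Zero costs and ties play no essential role. Every vertex is the unique optimum of some cost vector, which becomes a positive metric after adding a large constant to all entries. Adding a small multiple of this metric to $c$ makes an optimal vertex the unique optimum and changes the ratio arbitrarily little.

## 3 Moves that change the number of edges

Replacing a node by a 1-edge is a standard operation [1,3,7]. We use a form in which an edge may be shared between the two new nodes.

**Definition 2 (Split).** Let $x\in P^n_{\rm SEP}$ and let $v$ be a node. Write $x_{uv}=x'_{u}+x''_{u}$ with non-negative terms such that $\sum_u x'_u=\sum_u x''_u=1$. The *split* replaces $v$ by two nodes $v',v''$ joined by a 1-edge, and gives $uv'$ and $uv''$ the values $x'_u$ and $x''_u$. The edge $uv$ is *divided* if both terms are positive.

**Lemma 2.** *A split yields a point of $P^{n+1}_{\rm SEP}$ that shrinks to $x$. If $x$ is a vertex and at most one edge is divided, then the new point is a vertex.*

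Two splits are available at a node $v$ with a 1-edge $uv$.

* The **BB-move** of [1,16] gives $uv$ to $v'$ and all other edges to $v''$. It subdivides $uv$, adding one node and one edge.
* The **chord move** takes a set $D$ of other edges at $v$ with $t:=x(D)\in(0,1)$. It gives $v'$ the set $D$ and the part $1-t$ of $uv$. It gives $v''$ the remaining edges and the part $t$ of $uv$. It adds one node and two edges.

By Theorem 3, every fractional vertex admits both moves at an end of a 1-path. Starting from $\theta_1$, they reach every pair $(n,k)$ with $3\le k\le n-3$. The BB-move raises $n-k$ by one and preserves $k$, while the chord move raises $k$ by one and preserves $n-k$. Lemmas 1 and 2 therefore give the following.

**Lemma 3.** *If $k\ge k_0\ge3$ and $n-k\ge n_0-k_0\ge3$, then $g(n,k)\ge g(n_0,k_0)$ and $g^+(n,k)\ge g^+(n_0,k_0)$.*

**Theorem 4.** *Let $3\le k\le n-3$. Then $g(n,k)\ge\frac43-\frac{2}{n-k+4}$. Moreover, $g(n,k)\ge\alpha_m$ for every $m\ge6$ with $m-3\le\min(k,n-k)$.*

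*Proof.* For the first bound, apply Lemma 3 to $\theta_\ell$ with $\ell=\lfloor(n-k)/3\rfloor$. For the second, note that $\alpha_m$ is the largest Gap of a vertex of $P^m_{\rm SEP}$. Since $\alpha_m>1$, such a vertex is fractional. It has $m+k_0$ edges, with both $k_0$ and $m-k_0$ between $3$ and $m-3$, so Lemma 3 applies. ∎

For dense vertices, these moves alone give only $\mathrm{Gap}(\theta_1)=10/9$. The next section removes the need to start from a vertex.

## 4 From points to vertices

**Definition 3 (Cut tree).** A *cut tree* $T$ on $V_n$ is a tree whose leaves are the nodes and whose other points, called *forks*, have degree 3. Its $2n-3$ edges are called *links*. Each link separates $V_n$ into two *sides* $S$ and $V_n\setminus S$, and defines the cut $\delta(S)$. A vector $x\ge0$ is *tight on $T$* if it has value 2 on all these cuts. In that case we put

$$A(x,T):=\{z\in\mathbb R^{E_x}\mid z(\delta(S))=2\text{ for every side }S\text{ of }T\}.$$

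The following observation appears in Pritchard's construction [15].

**Lemma 4.** *If $x\ge0$ is tight on a cut tree, then $x\in P^n_{\rm SEP}$.*

Consequently, $x$ is a vertex whenever $A(x,T)$ is a single point. When a node $v$ is split, we extend $T$ by attaching the leaves $v'$ and $v''$ to $v$. The new point $x'$ is tight on the new tree $T'$.

**Lemma 5.** *The edge $v'v''$ has value 1 throughout $A(x',T')$. Moreover:*

* *(a) if exactly one edge is divided, shrinking maps $A(x',T')$ bijectively onto $A(x,T)$;*
* *(b) if no edge is divided and $v'$ receives the set $D$, shrinking maps $A(x',T')$ bijectively onto $\{z\in A(x,T)\mid z(D)=1\}$.*

Call an edge set $D$ *free* if $z(D)$ is not constant on $A(x,T)$. By (b), a free set of value 1 at a node lets us remove one dimension. We create such a set by repeatedly doubling the value of a free set.

**Lemma 6.** *Let $x$ be tight on a cut tree $T$ on $V_n$, let $d=\dim A(x,T)$, and let $2^bx$ be integral, with $b\ge1$. For some $j\le d(3b+1)$, there is a vertex of $P^{n+j}_{\rm SEP}$ that shrinks to $x$ and has $|E_x|+2j-d$ edges. If the $2n-3$ equations of $T$ are independent on $E_x$, this vertex has $2(n+j)-3$ edges.*

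*Proof.* Suppose $d>0$. We lower the dimension by one using at most $3b$ splits of type (a), followed by one split of type (b). All values will remain multiples of $2^{-b}$. Type (a) adds two edges and type (b) adds one, so repeating this $d$ times proves the first statement. The second follows, since independence means $|E_x|-d=2n-3$. Across splits of type (a) we identify the affine spaces by Lemma 5 and call them $A$.

*Start.* Choose a node with a free edge, and order the edges of $x$ at that node.

Suppose first that, in every order, some initial segment has value exactly 1. Exchanging the last edge of that segment with the next edge shows that the two have equal values. Any edge of the segment and any edge outside it can be put in these positions. So there are $2r$ edges, each of value $1/r$. If no set of $r$ of them were free, all differences between them would be constant on $A$. As their sum is 2, each of them would be constant, a contradiction. Hence some set of $r$ edges is free, and one split of type (b) suffices.

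Otherwise, take an order with no such segment and split the node at the halfway point. This divides exactly one edge. One of the two new nodes has a free edge, so we reach the following state:

> a node $v$ has an edge $uv$ that equals 1 throughout $A$, and a free set $D$ of other edges at $v$.

*Round.* The edges at $v$ other than $uv$ sum to 1 throughout $A$. Hence $t:=x(D)$ lies in $(0,1)$. Replacing $D$ by its complement among these edges, we may assume $t\le1/2$. Let $\tau(z):=z(D)$.

Apply the chord move at $v$ with the set $D$. On $A$, the edge $uv''$ equals $\tau$, and $v'v''$ equals 1. Next apply the chord move at $v'$, with the 1-edge $v''v'$ and the same set $D$. This divides $v''v'$ into two edges $e$ and $f$ at $v''$, which equal $\tau$ and $1-\tau$ on $A$. The set $D':=\{uv'',e\}$ lies at $v''$ and equals $2\tau$ on $A$, so it is free.

If $t=1/2$, then $x(D')=1$, and a split of type (b) at $v''$ finishes. If $t<1/2$, split $v''$ so that one new node receives $D'$ and the part $1-2t$ of $f$. This divides only $f$, since $0<1-2t<1-t$. That new node is again in the state above, with a free set of value $2t$.

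Each round uses three splits, and each round but the last halves the reduced denominator of $t$. So there are at most $b$ rounds. ∎

## 5 Dense vertices with Gap close to 5/4

### 5.1 The point

Fix $h\ge5$. There are two *hubs* $o,o'$ and $h$ *blocks*. Block $i$ consists of the *rim nodes* $a_{i,1},\dots,a_{i,h},b_{i,1},\dots,b_{i,h}$ and the *leg* $L_i=\{u_i,v_i,w_i\}$. The number of nodes is $m=2h^2+3h+2$. We call hubs, rim nodes and legs *items*, and order them as

$$o,\ \ a_{1,h},\dots,a_{1,1},\ L_1,\ b_{1,1},\dots,b_{1,h},\ \ a_{2,h},\dots,a_{2,1},\ L_2,\ \dots,\ b_{h,h},\ \ o'.$$

The cut tree $T$ has a path from $o$ to $o'$, the *spine*, from which the other items hang in this order. Its cuts are those of the singletons, of the sets $\{u_i,v_i\}$ and $L_i$, and of the *prefixes* of the order.

Define $x^0$ as follows (Figure 1).

* It has value 1 on $u_iv_i$, on $v_iw_i$, and between any two consecutive items of which neither is a leg.
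* It has value $1/2$ on each triangle $a_{i,1}u_ib_{i,1}$, and on the cycle $o,w_1,\dots,w_h,o'$.

```
 ... == a_h == ... == a_1 ------- b_1 == ... == b_h == ...
                         \       /
                          \     /
                             u
                             ‖
                             v
                             ‖
 ... ----------------------- w ------------------------ ...
```

*Figure 1. One block of $x^0$. Double lines have value 1 and single lines have value 1/2. The edge $oo'$, of value 1/2, passes over all blocks.*

Let $b$ be the least integer with $2^b\ge4m$, and put $\varepsilon=2^{-b}$. We obtain $x$ from $x^0$ in two steps.

1. Take each edge $pq$ of $x^0$ that joins two consecutive items, neither a hub, with $p$ before $q$. Subtract $\varepsilon$ from $pq$ and $oo'$, and add $\varepsilon$ to $oq$ and $po'$.
2. For each $i$, subtract $\varepsilon$ from $v_iw_i$ and $ou_i$, and add $\varepsilon$ to $u_iw_i$ and $ov_i$.

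Step 1 treats fewer than $m$ edges, so $x_{oo'}\ge1/4$. Thus $x\ge0$, and every edge of $x^0$ keeps a positive value. In $G_x$, each rim node is adjacent to both hubs. The only other new edges are $u_io'$, $ov_i$ and $u_iw_i$.

**Lemma 7.** *The point $x$ is tight on $T$, the $2m-3$ equations of $T$ are independent on $E_x$, and $\dim A(x,T)<m$.*

### 5.2 Bounding the Gap from below

**Lemma 8.** $\displaystyle\mathrm{Gap}(x)\ \ge\ 1+\frac{(h-3)(h-4)}{4h(h+1)}\ \ge\ \frac54-\frac2h$.

*Proof.* Assign node weights

$$y_p=1\text{ on rim nodes},\qquad y_{u_i}=y_{w_i}=h,\qquad y_{v_i}=0,\qquad y_o=y_{o'}=2h.$$

Their sum is $4h(h+1)$. Give each edge $pq$ of $G_x$ the length $y_p+y_q$, and let $c$ be the shortest-path metric. Then $c_{pq}\ge y_p+y_q$ for all $p\ne q$, with equality on $E_x$. By the degree equations, $x$ is optimal and $\mathrm{SEP}(c)=8h(h+1)$.

Replace each edge of an optimal tour by a shortest path. This gives a walk on $G_x$ with

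$$\mathrm{TSP}(c)-\mathrm{SEP}(c)=\sum_p y_p\,(\deg p-2),$$

where every term is non-negative. Call a block *clean* if the walk uses no edge between it and a hub.

*Claim: a clean block contributes at least $2(h-3)$ to this sum.* We omit the block index. If $u$ or $w$ has degree at least 4, the block contributes at least $2h$. So assume that both have degree 2.

The only edges available at $v$ are $uv$ and $vw$. If one of them is used twice, connectivity and the parity of $\deg v$ force the other to be used twice as well. The leg is then a component of the walk, which is impossible. Hence both are used once. The edge $uw$ is unused, since otherwise the leg would again be a component. So the walk uses $a_1u$ and $b_1u$ exactly once in total.

We now apply the classical parity argument for three paths. The walk crosses $\delta(\{a_1,b_1\})$ an even number of times. Hence one of $a_1a_2$ and $b_1b_2$ has even multiplicity, say $a_1a_2$; the other case is symmetric. Put $e_j=a_ja_{j+1}$ for $j<h$, and let $e_h$ join $a_h$ to the preceding item. For $2\le j\le h$, the walk can use only $e_{j-1}$ and $e_j$ at $a_j$. So all the $e_j$ have even multiplicity. At most one of them is unused, because the nodes between two unused ones would be cut off. At least $h-3$ of the nodes $a_2,\dots,a_h$ therefore have degree at least 4. This proves the claim.

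Let $t=\deg o+\deg o'\ge4$. At least $h-t$ blocks are clean, so

$$\mathrm{TSP}(c)-\mathrm{SEP}(c)\ \ge\ 2h(t-4)+2(h-3)(h-t)\ \ge\ 2(h-3)(h-4).$$

Dividing by $8h(h+1)$ gives the first inequality. The second follows from $(h-3)(h-4)=h(h+1)-(8h-12)$. ∎

**Theorem 5.** *There is an absolute constant $C$ such that, for all $3\le k\le n-3$,*

$$g(n,k)\ \ge\ \frac54-C\sqrt{\frac{\log n}{n}} .$$

*Proof.* By Lemmas 6 and 7, some dense vertex on $N\le m(3b+2)=O(h^2\log h)$ nodes shrinks to $x$. Lemmas 1 and 8 give $g(N,N-3)\ge5/4-2/h$.

For large $n$, we can choose $h=\Omega(\sqrt{n/\log n})$ with $N\le n/2$. If $k\ge n/2$, Lemma 3 gives $g(n,k)\ge g(N,N-3)$. If $k<n/2$, Theorem 4 gives $g(n,k)\ge4/3-4/n$. Small $n$ are covered by enlarging $C$. ∎

## 6 Half-integer dense vertices

Chord moves preserve half-integrality, so $\theta_1$ generates half-integer dense vertices for every $n\ge6$. None of these, and no other half-integer dense vertex, is worse than $\theta_1$.

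**Theorem 6.** *Every half-integer dense vertex has Gap exactly $10/9$.*

Such a vertex has exactly three 1-edges. This forces its cut tree to have only three branches, and the vertex shrinks to $\theta_1$. Appendix A.1 constructs nine walks, each of which pays an extra cost on a different single cut.

By Theorems 5 and 6, for all large $n$ no dense vertex of maximum Gap is half-integer.

## 7 The limits of bounds on Gap⁺

The value of $\mathrm{Gap}^+$ changes little under small perturbations of the point, and a chord move with small $t$ is close to a BB-move. This gives a stronger lower bound.

**Theorem 7.** *There is an absolute constant $C$ such that, for all $3\le k\le n-3$,*

$$g^+(n,k)\ \ge\ \frac43-\frac2n-C\,\frac{\log n}{n^2}.$$

*Proof.* We may assume that $n$ is large. Put $b=\lceil3\log_2n\rceil$ and $\varepsilon=2^{-b}$. Let $\ell$ be the largest integer with $3\ell+3+6(3b+1)\le n$, so that $3\ell=n-O(\log n)$. If $n-k>3\ell$, Theorem 4 suffices. Otherwise $s:=n-k-3$ lies between $0$ and $3\ell-3$.

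Start from six nodes $p_1,p_2,p_3,q_1,q_2,q_3$. Give value 1 to each $p_iq_i$. For $i\ne j$, give value $\varepsilon$ to $p_iq_j$, and value $1/2-\varepsilon$ to $p_ip_j$ and $q_iq_j$. This point is tight on the cut tree given by the singletons and the pairs $\{p_i,q_i\}$. The nine equations are already independent on the support of $\theta_1$, since they force its values. There are 15 edges, so the affine space has dimension 6.

Make $\ell-1$ moves at each $q_i$, each time keeping the name $q_i$ for the node $v''$. Let $s$ of these $3\ell-3$ moves be BB-moves. Let the others be chord moves in which $D$ is a single edge of value $\varepsilon$. After each move, $q_i$ again has an edge of value $\varepsilon$ and an edge that equals 1 throughout the affine space. By Lemma 5 the dimension stays 6. The resulting point $x$ has $3\ell+3$ nodes and $6\ell+9-s$ edges.

The starting point is at $\ell_1$-distance $12\varepsilon$ from $\theta_1$. The result of each chord move is at distance $4\varepsilon$ from that of the BB-move. Hence $\|x-\theta_\ell\|_1\le12\ell\varepsilon\le4/n^2$. The support of $\theta_\ell$ is connected and its values are at least $1/2$, so every metric satisfies $c_e\le2\,c\theta_\ell$ for all $e$. Therefore $cx\le(1+8/n^2)\,c\theta_\ell$, and Theorem 3 gives

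$$\mathrm{Gap}^+(x)\ \ge\ \frac{\mathrm{Gap}^+(\theta_\ell)}{1+8/n^2}\ \ge\ \frac43-\frac2n-O\Big(\frac{\log n}{n^2}\Big).$$

Lemma 6 provides a vertex that shrinks to $x$, with $n_0\le n$ nodes and $2n_0-3-s$ edges. Writing this number as $n_0+k_0$, we have $n_0-k_0=n-k$ and $3\le k_0\le k$. Lemmas 1 and 3 complete the proof. ∎

## 8 Conclusion

The decrease of the gap with the number of edges, seen on at most 12 nodes, is largely an effect of small size. As $n$ grows, the worst gap tends to $\alpha$ except possibly when $k$ or $n-k$ stays bounded, and it is at least $5/4-o(1)$ everywhere. A proof of the Few Edges Hypothesis that compares values of $\mathrm{Gap}^+$ would have to detect differences of order $n^{-2}\log n$ or smaller.

The exact supremum of Gap over dense vertices remains open; it lies between $5/4$ and $\alpha$. In our construction each leg carries twice the weight that it can force a tour to repeat. A long 1-path would avoid this loss, but it cannot occur in a dense vertex. It would be interesting to know whether the loss is unavoidable, so that $5/4$ is the true value.

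## A Auxiliary proofs

*Proof (of Lemma 1).* Given a metric $c$, put $\tilde c_{pq}=c_{\pi(p)\pi(q)}$, with value 0 when $\pi(p)=\pi(q)$. This is a metric, and $\tilde c\tilde x=cx$. Shortcutting a tour to one node of each class shows that $\mathrm{TSP}(\tilde c)\ge\mathrm{TSP}(c)$.

Every feasible point on $\tilde V$ shrinks to a vector of the same cost whose cuts all have value at least 2. By Theorem 2, $\mathrm{SEP}(\tilde c)\ge\mathrm{SEP}(c)$. So if $x$ is optimal for $c$, then $\tilde x$ is optimal for $\tilde c$. Both inequalities follow. ∎

*Proof (of Lemma 2).* The degree equations hold, and merging $v'$ with $v''$ gives back $x$. A cut that does not separate $v'$ from $v''$ has the value of a cut of $x$. Any other cut has sides $U\cup\{v'\}$ and $R\cup\{v''\}$. If $U$ or $R$ is empty, its value is 2. Otherwise it contains $v'v''$ and the edges between $U$ and $R$, and the latter have value $\frac12\big(x(\delta(U))+x(\delta(R))-2\big)\ge1$.

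Now let $x$ be a vertex, and let the new point be the midpoint of two feasible points. Both vanish outside its support and equal 1 on $v'v''$. They therefore shrink to feasible points with midpoint $x$, hence to $x$. This fixes all their entries except the two parts of the divided edge, if there is one. The degree equation at $v'$ fixes those. ∎

*Proof (of Lemma 4).* The cuts of $T$ include the degree cuts. Let $\emptyset\ne U\subsetneq V_n$, and root $T$ at a node outside $U$. At each fork, the two sides $S_1,S_2$ below it and their union are tight. So the edges between $S_1$ and $S_2$ have total value 1. Every edge inside $U$ runs between $S_1$ and $S_2$ for a fork at which both sides meet $U$, and there are $|U|-1$ such forks. The edges inside $U$ thus have value at most $|U|-1$, which gives $x(\delta(U))\ge2$. ∎

*Proof (of Lemma 5).* Let $z'$ be a vector on $E_{x'}$ that shrinks to $z$. The equations of $T'$ say that $z\in A(x,T)$ and that $v'$ and $v''$ have degree 2. Since $z(\delta(v))=2$, the last two conditions hold exactly when $z'_{v'v''}=1$ and the other edges at $v'$ sum to 1. In case (a), this determines the two parts of the divided edge uniquely from $z$. In case (b), it is the equation $z(D)=1$. ∎

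*Proof (of Lemma 7).* **Tightness.** In $x^0$, the singletons and the sets $\{u_i,v_i\}$ and $L_i$ are tight by inspection. Each prefix is crossed by two edges of the cycle $o,w_1,\dots,w_h,o'$. It is also crossed by either one 1-edge or two edges of a triangle, so it is tight.

Step 1 changes the cut of a prefix $S$ by $\varepsilon$ times

$$-[p\in S,\ q\notin S]-1+[q\notin S]+[p\in S],$$

where brackets denote indicators. This is 0 in each of the three possible cases. Every other cut of $T$ has a side inside a single item that is not a hub. That side contains at most one of $p,q$, so its value is unchanged as well.

Step 2 preserves all degrees and all cuts that do not separate $u_i$ from $v_i$. These include all cuts of $T$.

**Independence.** An edge belongs to the cut of a link exactly when that link lies on the path in $T$ between its ends. So suppose that the links carry real weights, and that this path has weight 0 for every edge of $G_x$. We show that all weights vanish.

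The edge $oo'$ shows that the spine has total weight 0. For an item $I$ that is not a hub, let $s(I)$ be the weight of the spine from $o$ to the fork at which $I$ hangs. For a leaf or fork $p$ below that fork, let $d(p)$ be the weight of the path from that fork to $p$.

* For a rim node $q$, the edges $oq$ and $qo'$ give $d(q)+s(q)=0=d(q)-s(q)$. So $s(q)=d(q)=0$.
* The edges $a_{i,1}u_i$ and $u_ib_{i,1}$ then give $d(u_i)+s(L_i)=0=d(u_i)-s(L_i)$. So $s(L_i)=d(u_i)=0$, and every link of the spine has weight 0.
* The edge $ov_i$ gives $d(v_i)=0$. The edges of the path $o,w_1,\dots,w_h$ give $d(w_i)=0$, one index after another.
* The path between two leaves $p,q$ of a leg has weight $d(p)+d(q)-2d(f)$, where $f$ is their lowest common fork. So the edges $u_iv_i$ and $v_iw_i$ show that $d$ vanishes at both forks of the leg.

Hence all links have weight 0.

**Dimension.** The point $x^0$ has $m+2h+1$ edges. There are $m-2h-2$ items other than hubs, so the two steps add $2(m-2h-3)+h$ edges. Thus $|E_x|=3m-h-5$, and $\dim A(x,T)=m-h-2$. ∎

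### A.1 Proof of Theorem 6

We build walks from the top of the cut tree downwards, in the spirit of Jin, Klein and Williamson [13].

Let $x$ be a half-integer dense vertex that is optimal for a metric $c$. By Theorem 2 and complementary slackness, there are weights $y_S\ge0$ on a laminar family of tight subsets of $V_n\setminus\{r\}$ with

$$c_e=\sum_{S:\,e\in\delta(S)}y_S\quad(e\in E_x),\qquad \mathrm{SEP}(c)=2\sum_Sy_S .$$

Extend this family to a maximal one, with weight 0 on the added sets. By Theorem 1 it has $2n-3$ members, and their equations are independent on $E_x$. It therefore gives the cuts of a cut tree $T$. A walk on $G_x$ pays $y_S$ for each crossing of $\delta(S)$.

**The shape of $T$.** Take $2x_e$ *copies* of each edge $e$. There are $2n$ copies of $2n-3$ edges, so $x$ has exactly three 1-edges. At each fork, the three sides are pairwise joined by exactly two copies. A fork adjacent to two leaves therefore gives a 1-edge, and there are at most three such forks. It follows that at most one fork is adjacent to no leaf.

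A side with at least two nodes splits, at the fork of its link, into two *halves*. We use the following property.

> (∗) If the two sides of a link have halves $S_1,S_2$ and $S_3,S_4$, then each of $S_1,S_2$ is joined to each of $S_3,S_4$ by exactly one copy.

The numbers of these copies form a $2\times2$ matrix with row and column sums 2. If (∗) fails, we may assume that no edge joins $S_1$ to $S_3$, or $S_2$ to $S_4$. Then $z(\delta(S_1))+z(\delta(S_3))=z(\delta(S_2))+z(\delta(S_4))$ for all $z\in\mathbb R^{E_x}$, contradicting independence.

**Routing through a branch.** Call a side *thin* if it is a singleton, or if one half is a singleton and the other is thin. Two copies in $\delta(S)$ form a *good pair* for $S$ if $S$ is a singleton or they end in different halves. Let $S$ have halves $X,Y$. By (∗), the two copies between $X$ and $Y$ form a good pair for $X$. So do the two copies between $X$ and $V_n\setminus S$. For a thin side $S$ we claim the following.

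1. A good pair extends to a path through all nodes of $S$ that crosses $\delta(S)$, and every cut of $T$ inside $S$, twice.
2. If $|S|\ge2$, the four copies in $\delta(S)$ extend to two paths, one through each half. Together they cross every cut of $T$ strictly inside $S$ twice.
3. The two copies in $\delta(S)$ that end in a half $X$ extend to a route through all nodes of $S$. It crosses $\delta(X)$ four times, and it crosses $\delta(S)$ and every other cut of $T$ inside $S$ twice.

We prove (1) by induction; it is trivial for a singleton. Let the halves be $X$ and $\{p\}$, and let $e$ be the copy of the pair that ends in $X$. One of the two copies between $X$ and $p$ forms a good pair for $X$ with $e$. Add it and apply the induction hypothesis to $X$.

For (2), apply (1) to each half.

For (3), use both copies between $X$ and the other half $Y$, and apply (1) to $Y$. If $X$ is a singleton, we are done. Otherwise apply (2) to $X$. By (∗), each of its two paths joins a copy from outside $S$ to a copy from $Y$, so the route is connected.

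**The nine walks.** Suppose that every fork is adjacent to a leaf. Choose a leaf $p$ whose fork is adjacent to a second leaf. Then $V_n\setminus\{p\}$ is thin, and (1) yields a tour in $G_x$ that is tight on $T$. By Theorem 1 this tour equals $x$, which is impossible.

So exactly one fork is adjacent to no leaf. Its three sides $S_1,S_2,S_3$ are thin, and each has two halves $S_i^0,S_i^1$. By (∗), each half of $S_i$ is joined by one copy to each of the other two sides. On the six halves, these six copies form either two triangles or a hexagon in which $S_i^0$ and $S_i^1$ are opposite.

In the second case, all edges of $G_x$ between distinct halves respect a bipartition of the six halves. Their six equations are then dependent, a contradiction. So we have two triangles, which we may label $\{S_1^0,S_2^0,S_3^0\}$ and $\{S_1^1,S_2^1,S_3^1\}$. In particular $x$ shrinks to $\theta_1$, and $\mathrm{Gap}(x)\ge10/9$ by Lemma 1 and Theorem 3.

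For each $X$ among the nine sets $S_i,S_i^0,S_i^1$, we find a walk that crosses $\delta(X)$ four times and every other cut of $T$ twice. By symmetry there are two cases.

* For $X=S_1^0$, use the copies $S_1^0S_2^0$, $S_1^0S_3^0$ and $S_2^1S_3^1$. Apply (1) to $S_2$ and $S_3$, and (3) to $S_1$.
* For $X=S_1$, use all four copies in $\delta(S_1)$. Apply (1) to $S_2$ and $S_3$, and (2) to $S_1$. The paths join into one cycle, which visits $S_1^0,S_2,S_1^1,S_3$ in this order.

The walk for $X$ costs $\mathrm{SEP}(c)+2y_X$, where $y_X$ is the weight of the cut $\delta(X)$. The nine cuts are distinct, so one of them has $2y_X\le\mathrm{SEP}(c)/9$. Hence $\mathrm{TSP}(c)\le\frac{10}{9}\,\mathrm{SEP}(c)$, and $\mathrm{Gap}(x)=10/9$. ∎
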